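# Near-Optimal Global Sensitivity for Weighted Empirical Risk Minimization with Estimated Weights and its Application to Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted empirical risk minimization (wERM) with $n$ records, known weights at most $W$, and regularization constant $\gamma$ has global sensitivity $2W/\gamma$. When the weights come from a propensity model fitted to the same records, the general worst-case bound grows to $(n+2)W/\gamma$. We show that almost all of this increase can be avoided. For every propensity model with overlap and every convex Lipschitz margin loss, we construct an estimator with global sensitivity at most $41W\sqrt{\log 2n}/\gamma$. For smooth losses on a bounded parameter set, the logarithm disappears and the order $W/\gamma$ is optimal. The bounds hold for all $n$ and all datasets, and depend on neither the number of features nor the complexity of the model. The estimators retain the parametric accuracy of non-private plug-in weighting. In contrast, plugging in accurate weights computed from covariates and treatments alone forces sensitivity of order $\sqrt{q/\log n}\,W/\gamma$ in a logistic model with $q$ parameters. The results give differentially private outcome weighted learning for observational data.

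## I. Introduction

Outcome weighted learning (OWL) [2] finds a treatment rule by solving a weighted classification problem. Each participant's weight is the observed benefit divided by the probability of the treatment received. In an observational study that probability must be estimated, so one record can affect all $n$ weights.

This matters for differential privacy (DP) [3], because output perturbation adds noise in proportion to the largest possible effect of one record. We ask how small that effect can be made without giving up the accuracy of a propensity fit on the full sample.

### A. Background

Giddens, Zhou, Krull, Brinkman, Song, and Liu [1] extended the output perturbation method of [4] to wERM. Their main result [1, Theorem 7] gives the $\ell_2$ global sensitivity (GS) of the minimizer as $(C+2W)/\gamma$, in three cases:

- $C=0$ for observed or externally predicted weights;
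- $C=H/n$ for a parametric fit on the same data when $n$ is large, where $H$ depends on the model and the population;
- $C=nW$ otherwise.

The second case rests on an expansion that holds in probability. GS is a maximum over all datasets, and Proposition 11 shows that this case fails as a GS bound even for two-parameter logistic regression. The third case is valid, but its noise does not vanish unless $\gamma/n\to\infty$, and then the regularizer overwhelms the data.

### B. Related Work

[5] studied private OWL with known propensities. The closest work is by Lee and Chen [6], who gave finite-sample guarantees for objective perturbation with estimated weights. Their noise scales with the worst-case $\ell_1$ change in the weight vector, which they bound for inverse propensity, entropy balancing, and kernel balancing weights. Their bound for a general weighting scheme has order $n$, and their parametric rates assume order $\sqrt n$.

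For treatment effects, [7] and [8] fit the propensity model privately. The cost of doing so grows with the model, and some simple classes, such as thresholds on the line, cannot be learned privately at all [9]. [10] averaged non-private fits over $m$ folds. In the present setting this gives $C$ of order $nW/m$, while each fit sees only $n/m$ records.

Our constructions use several existing ideas.

- The fitting criterion combines the minimum distance method of Yatracos [11] with the balancing moments of [12].
- [13] and [14] enforce low sensitivity of a real-valued statistic by evaluating it on subsets of the data. Our max-min formula is a variant of their constructions. Applied to each of $p$ coordinates, such methods lose a factor $\sqrt p$.
- [15] avoided this loss for sums of vectors by encoding each summand in bounded coordinates and applying a scalar extension to each coordinate. Our smooth construction uses the same principle, with the half-space encoding familiar from local DP [16].
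- Recovering a vector by a Gaussian average of directional values is the classical formula for the Steiner point.

The new difficulty is that a wERM solution is a nonlinear function of the records and weights. We handle it by a Gaussian comparison argument in general, and by a monotonicity correction for smooth losses.

### C. Our Contributions

First, we replace $C=nW$ by $C=O(W\sqrt{\log n})$ for every propensity model, under weaker conditions on the loss than those of [1]. For smooth losses on a bounded set we obtain $C=O(W)$. These bounds are for stabilized versions of the wERM solution, since they are false for the plain plug-in solution.

Second, we prove that on every dataset the stabilized estimator nearly solves the wERM problem of every propensity in the model that balances the data. This yields excess risk bounds whose privacy term is free of the model's complexity.

Third, we prove lower bounds. The order $W/\gamma$ cannot be improved. Moreover, no sharper analysis of outcome-free weighting schemes, such as those in [1] and [6], can reach our bounds.

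## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $I^c=[n]\setminus I$. Throughout, $Z\sim\mathcal N(0,I_p)$ and $\kappa=\mathbb E|Z_1|<0.8$. The symbols $c,c'$ denote positive absolute constants.

### A. Weighted Empirical Risk Minimization (wERM)

**Definition 1 (wERM).** Given features $x_i\in\mathbb R^p$, labels $y_i\in\{-1,1\}$, weights $w_i\ge0$, and $\gamma>0$, let
$$F_w(\theta)=\sum_{i=1}^n w_i\,\ell(y_ix_i^\top\theta)+\gamma R(\theta),\qquad \hat\theta_w=\arg\min_{\theta\in\Theta}F_w(\theta).$$

This is $n$ times the objective in [1], so $\gamma$ has the same meaning.

### B. Outcome Weighted Learning (OWL)

A dataset $D$ has $n$ records $(u_i,x_i,y_i,B_i)$. Here $y_i$ is the treatment and $B_i$ is the benefit. The confounders $u_i$ lie in an arbitrary space and may equal $x_i$. A *propensity model* $\Pi$ is a nonempty set of conditional distributions $\pi(y\mid u)$. Each $\pi\in\Pi$ gives weights
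$$w_i^\pi=B_i/\pi(y_i\mid u_i),$$
and we write $F_\pi$ and $\hat\theta_\pi$ for the resulting objective and minimizer. OWL uses the hinge loss $\ell(z)=\max(0,1-z)$.

### C. Differential Privacy (DP)

**Definition 2 (DP and GS [3], [17]).** Datasets $D,\tilde D$ of size $n$ are *neighbors* if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(D)\in A)\le e^\epsilon P(\mathcal M(\tilde D)\in A)+\delta$ for all neighbors and all events $A$. It is $\epsilon$-DP if $\delta=0$. The $\ell_2$-GS of a statistic $f$ is the supremum of $\|f(D)-f(\tilde D)\|$ over neighbors.

Suppose the GS is at most $\Delta$. Adding noise with density proportional to $\exp(-\epsilon\|\nu\|/\Delta)$ gives $\epsilon$-DP [4]. For $\epsilon<1$, adding $\mathcal N(0,2\log(1.25/\delta)\Delta^2\epsilon^{-2}I_p)$ gives $(\epsilon,\delta)$-DP [17].

## III. Differentially Private wERM with Estimated Weights

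### A. Regularity Conditions

**Assumption 3.**

- **A1.** $\|x_i\|\le1$ and $0\le B_i\le C_B$.
- **A2.** $\pi(y\mid u)\ge\eta>0$ for all $\pi\in\Pi$, $y$, and $u$. We put $W=C_B/\eta$.
- **A3.** $\ell:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.
- **A4.** $R:\mathbb R^p\to\mathbb R$ is 1-strongly convex, and $\Theta\subseteq\mathbb R^p$ is nonempty, closed, and convex.

The next condition is optional and is assumed only where stated.

- **A5.** $\ell$ has an $L$-Lipschitz derivative, and $\|\theta\|\le M$ on $\Theta$.

A1 and A2 give the weight bound $w_i^\pi\le W$ used in [1]. A2 restricts the model and can be enforced by clipping its predictions. A3 and A4 do not require differentiability and allow $\Theta=\mathbb R^p$.

### B. Stabilized DP-wERM Algorithm

A *comparison class* for $\Pi$ is a set $\mathcal S$ of $\{-1,1\}$-valued functions of $u$ with the following property. For all $\pi,\pi'\in\Pi$, some $\sigma\in\mathcal S$ satisfies
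$$\sigma(u)\{\pi'(1\mid u)-\pi(1\mid u)\}\ge0\quad\text{for all }u. \tag{1}$$
Such a class always exists, since one can take the signs of the differences. Fix one. The *imbalance* of $\pi$ on $J\subseteq[n]$ is
$$T_J(\pi)=C_B\max_{\sigma\in\mathcal S}\Big|\sum_{i\in J}\frac{y_i\,\sigma(u_i)}{\pi(y_i\mid u_i)}\Big|,\qquad T(\pi)=T_{[n]}(\pi).$$
It measures how far the two treatment arms differ after weighting by $1/\pi$.

**General losses.** For each $J\subseteq[n]$, choose $\pi_J\in\Pi$ with $T_J(\pi_J)\le\inf_\pi T_J(\pi)+W$, using a fixed rule that sees only the records in $J$. Let $w^J$ equal $w^{\pi_J}$ on $J$ and zero elsewhere, and put $\vartheta_J=\hat\theta_{w^J}$. Thus $\vartheta_J$ is a plug-in estimate computed from $J$ alone. With $a=9W\sqrt{2\log 2n}/\gamma$, define
$$Q_D(z)=\max_{I\subseteq[n]}\ \min_{J\subseteq I}\big\{z^\top\vartheta_J+2a|I\setminus J|-2a|I^c|\big\},\qquad \bar\theta=\mathbb E[Z\,Q_D(Z)]. \tag{2}$$
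We will see that $\bar\theta$ is a convex combination of the $\vartheta_J$.

**Smooth losses.** Under A5, define
$$\phi_i(z,\theta)=y_i\,\ell'(y_ix_i^\top\theta)\,\|x_i\|\operatorname{sign}(z^\top x_i),$$
$$\Phi_D(z,\theta)=\sup_{\pi\in\Pi}\Big\{\sum_i w_i^\pi\phi_i(z,\theta)-2T(\pi)\Big\},$$
$$G_D(\theta)=\kappa^{-1}\mathbb E[Z\,\Phi_D(Z,\theta)],\qquad \Gamma_D(\theta)=G_D(\theta)+4L\inf_\pi T(\pi)\,\theta .$$
The field $G_D$ estimates the gradient of the weighted loss. The extra term in $\Gamma_D$ adds regularization when the model fits poorly. Let $\bar\theta$ be the unique solution of
$$0\in\Gamma_D(\theta)+\gamma\,\partial R(\theta)+N_\Theta(\theta), \tag{3}$$
where $N_\Theta$ is the normal cone. Existence and uniqueness are proved in Section VII.

> **Algorithm 1: Stabilized DP-wERM**
>
> **Input:** $D$, $\epsilon$, $\gamma$, $\ell$, $R$, $\Theta$, $\Pi$, $\mathcal S$.
>
> 1. Compute $\bar\theta$ from (2), or from (3) under A5.
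> 2. Set $\Delta$ to the corresponding value in Theorem 6.
> 3. Draw $\nu$ with density proportional to $\exp(-\epsilon\|\nu\|/\Delta)$.
>
> **Output:** $\theta^*=\bar\theta+\nu$.

### C. DP Guarantees of the Stabilized Algorithm

We use two lemmas. The first collects standard consequences of strong convexity. The second is the Yatracos argument for inverse propensities. All proofs are in the supplementary material (SM).

**Lemma 4.** Fix $w\ge0$. Let $\Psi(b)=\arg\min_{\theta\in\Theta}\{F_w(\theta)-b^\top\theta\}$ and $K=\operatorname{conv}\{\pm x_1,\dots,\pm x_n\}$.

(a) $\Psi$ is $\gamma^{-1}$-Lipschitz, and $F_w(\Psi(b))-F_w(\hat\theta_w)\le\|b\|^2/(2\gamma)$.

(b) For every $w'\ge0$ there is $b\in\|w-w'\|_1K$ with $\hat\theta_{w'}=\Psi(b)$.

**Lemma 5.** Adding a record to $J$ or removing one changes $T_J(\pi)$ by at most $W$. For all $\pi,\pi'\in\Pi$,
$$\sum_{i\in J}|w_i^\pi-w_i^{\pi'}|\le T_J(\pi)+T_J(\pi').$$

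**Theorem 6 (Main result).** Assume A1–A4. For the estimator (2), set
$$\Delta=\frac{41W\sqrt{\log 2n}}{\gamma},\qquad r(\pi)=18\,T(\pi)+10W.$$
For the estimator (3), assume also A5 and set
$$\Delta=\frac{(6+8LM)W}{\gamma},\qquad r(\pi)=(2+4LM)\,T(\pi).$$
In both cases, the following hold for every $n\ge1$, $p\ge1$, $\gamma>0$, and model $\Pi$.

(i) The $\ell_2$-GS of $\bar\theta$ is at most $\Delta$.

(ii) Algorithm 1 is $\epsilon$-DP.

(iii) For every dataset, $\bar\theta\in\Theta$, and for every $\pi\in\Pi$,
$$F_\pi(\bar\theta)-F_\pi(\hat\theta_\pi)\le\frac{r(\pi)^2}{2\gamma},\qquad \|\bar\theta-\hat\theta_\pi\|\le\frac{r(\pi)}{\gamma}.$$

The theorem makes no assumption on how the data arise. To interpret (iii), consider the non-private estimator that plugs in a minimizer of $T$. Lemmas 4 and 5 give it the same two bounds with $r(\pi)=2T(\pi)$. Stabilization therefore changes this guarantee only by a constant factor and an additive $O(W)$. The complexity of the model enters only through the size of $T$.

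**Proposition 7 (Size of the imbalance).** Fix $u_1,\dots,u_n$. Let the labels be independent with laws $\pi_0(\cdot\mid u_i)$, where $\pi_0$ need not lie in $\Pi$. Suppose $\mathcal S$ has VC dimension at most $V$, with $V\ge1$. For each fixed $\pi\in\Pi$, with probability at least $1-\rho$,
$$T(\pi)\le cW\sqrt{nV}+W\sqrt{2n\log(1/\rho)}+2W\sum_i|\pi(1\mid u_i)-\pi_0(1\mid u_i)|.$$
If $\pi_0\in\Pi$, then $\mathbb E\,T(\pi_0)^2\le c'W^2nV$.

Under a correct model, $\bar\theta$ thus has the guarantee of a plug-in estimator whose weights are off by $O(W\sqrt{V/n})$ on average. Three examples follow.

- Let $\pi(1\mid u)=g(\beta^\top u)$, where $\beta\in\mathbb R^q$ and $g$ is a fixed nondecreasing link, such as the clipped logistic function. Half-spaces through the origin satisfy (1), so $V\le q$. No eigenvalue condition or bound on $\beta$ is needed.
- A finite model admits $V\le\max(1,2\log_2|\Pi|)$.
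- Step functions on the line with one jump admit $V\le3$, although they include the threshold classes that cannot be learned privately.

### D. Application to OWL

The Huber approximation of the hinge loss in [1] equals $1-z$ for $z<1-h$, $(1+h-z)^2/(4h)$ for $|1-z|\le h$, and $0$ for $z>1+h$. It satisfies A3 and has $L=1/(2h)$. Theorem 6 gives the following.

**Corollary 8.** Assume A1 and A2, and let $R(\theta)=\|\theta\|^2/2$. Algorithm 1 is an $\epsilon$-DP procedure for OWL with propensities estimated from the same data. For the hinge loss one may take $\Delta=41W\sqrt{\log 2n}/\gamma$. For the Huber loss on the ball of radius $M$ one may take $\Delta=(6+4M/h)W/\gamma$.

### E. Theoretical Utility Analysis

Let the records be i.i.d. with propensity $\pi_0\in\Pi$. The population risk under the true weights is
$$\mathcal L(\theta)=\mathbb E\big[B\,\ell(yx^\top\theta)/\pi_0(y\mid u)\big].$$
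When the data are random, we assume as usual that the suprema and selections above are measurable.

**Theorem 9 (Population excess risk bound).** In either case of Theorem 6, let $R(\theta)=\|\theta\|^2/2$ and $s^2=(p+1)\Delta^2/\epsilon^2$. For every $\theta_0\in\Theta$,
$$\mathbb E\,\mathcal L(\theta^*)-\mathcal L(\theta_0)\le\frac{\gamma\|\theta_0\|^2}{2n}+\frac{\mathbb E\,r(\pi_0)^2}{2n\gamma}+W\Delta+Ws.$$
If $\ell'$ is $L$-Lipschitz, $Ws$ may be replaced by $WLs^2/2$. With the Gaussian noise of Section II-C, the same bounds hold with $s^2=2\log(1.25/\delta)\Delta^2/\epsilon^2$.

For example, assume A5 with $L$ and $M$ fixed, and take $\gamma=W\max\{\sqrt{nV},(np/\epsilon^2)^{1/3}\}$. By Proposition 7, the excess risk is
$$O\Big(W\sqrt{V/n}+W\big(\sqrt p/(n\epsilon)\big)^{2/3}\Big).$$
The privacy term does not involve $V$. It has the same order that this analysis gives for known weights.

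## IV. Lower Bounds

In this section $C_B=1$, $R(\theta)=\|\theta\|^2/2$, $\ell(z)=1-z$, and $\Theta$ contains the ball of radius $nW/\gamma$. For weights at most $W$,
$$\hat\theta_w=\gamma^{-1}\sum_i w_iy_ix_i. \tag{4}$$
When $\gamma\ge2nW$, all margins are at most $1/2$. Formula (4) then also holds for the hinge loss and for the Huber loss with $h\le1/2$.

The order $W/\gamma$ is necessary even when the propensity is known.

**Proposition 10.** Let $\eta\le1/2$ with $\eta n$ an integer. Let $\Pi$ consist of the single propensity $\pi(1\mid u)\equiv\eta$, and let $\mathcal S=\{1\}$. Any estimator that is within $r/\gamma$ of $\hat\theta_\pi$ whenever $T(\pi)=0$ has GS at least $2(1-r/n)W/\gamma$.

For the plug-in estimator of [1], the order $C=nW$ is attained.

**Proposition 11.** Let $n=8m+1$ with $m\ge1$, let $u_i=x_i\in\mathbb R^2$, and fit the propensity by logistic maximum likelihood. There are neighbors on which all fitted weights lie in $(0,W]$, with $W=4$, and the plug-in estimates differ by at least $(n-1)W/(64\gamma)$.

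On this pair, noise calibrated to $(2W+H/n)/\gamma$ with fixed $H$ has privacy loss of order $n\epsilon$.

One might hope that a better weighting scheme would suffice. Call a scheme *outcome-free* if it sets $w_i=B_i\omega_i$, where each $\omega_i\ge0$ is a function of the covariates and treatments of all $n$ records. This covers regularized propensity fits and covariate balancing weights. Write $\hat\theta^{\omega}$ for the resulting estimate (4).

**Theorem 12.** Let $n\ge2$, $p=1$, and $x_i=1$. Let $g$ be the logistic function clipped to $[1/4,3/4]$, so that $W=4$, and let $\pi_\beta(1\mid u)=g(\beta^\top u)$ for $\beta\in\mathbb R^q$. Suppose an outcome-free scheme satisfies
$$\big|\mathbb E(\hat\theta^{\omega}-\hat\theta_{\pi_\beta})\big|\le\frac{n}{100\gamma} \tag{5}$$
for all unit vectors $u_1,\dots,u_n$, all $\beta$, and all benefits given by a fixed function of $(u_i,y_i)$. The expectation is over independent labels drawn from $\pi_\beta$. Then the $\ell_1$-GS of $(\omega_i)_{i\le n}$ is at least $\frac1{10}\sqrt{q/\log n}$, and the GS of $\hat\theta^\omega$ is at least
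$$\frac{W}{80\gamma}\sqrt{\frac q{\log n}}.$$

Condition (5) asks only that the bias be a small constant fraction of the trivial bound. By Proposition 7, the estimator (3) on the ball of radius $nW/\gamma$ meets it whenever $q\le cn$ for a small enough $c$. Since $L=0$ here, its GS is at most $6W/\gamma$. When $q$ is proportional to $n$, every outcome-free plug-in estimator meeting (5) is therefore worse by a factor of order at least $\sqrt{n/\log n}$.

## V. Discussion

Estimating the propensity need not increase the sensitivity of wERM by more than a factor of order $\sqrt{\log n}$, whatever the model. Theorem 12 shows that stabilizing the weights separately from the outcomes cannot achieve this.

The results concern what is statistically possible, and we make no claim of computational efficiency. Estimator (2) ranges over all subsets of the data, and both estimators optimize over $\Pi$ and $\mathcal S$. The constants are not optimized. We do not know whether the factor $\sqrt{\log n}$ is needed without A5, and we do not claim that the accuracy bounds are optimal in $V$ or $\eta$.

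## References

[1] S. Giddens, Y. Zhou, K. R. Krull, T. M. Brinkman, P. X. K. Song, and F. Liu, "A differentially private weighted empirical risk minimization procedure and its application to outcome weighted learning," arXiv:2307.13127.

[2] Y. Zhao, D. Zeng, A. J. Rush, and M. R. Kosorok, "Estimating individualized treatment rules using outcome weighted learning," *J. Amer. Statist. Assoc.*, vol. 107, 2012.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[4] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[5] D. Spicker, E. E. M. Moodie, and S. M. Shortreed, "Differentially private outcome-weighted learning for optimal dynamic treatment regime estimation," *Stat*, vol. 13, 2024.

[6] J. Lee and G. Chen, "Differentially private two-stage empirical risk minimization with applications to individualized treatment rule," arXiv:2602.12604.

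[7] S. K. Lee, L. Gresele, M. Park, and K. Muandet, "Privacy-preserving causal inference via inverse probability weighting," preprint, 2019.

[8] Y. Ohnishi and J. Awan, "Differentially private covariate balancing causal inference," preprint, 2024.

[9] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *STOC*, 2019.

[10] C. J. Lebeda, M. Even, A. Bellet, and J. Josse, "Model agnostic differentially private causal inference," arXiv:2505.19589.

[11] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[12] K. Imai and M. Ratkovic, "Covariate balancing propensity score," *J. R. Statist. Soc. B*, vol. 76, 2014.

[13] R. Cummings and D. Durfee, "Individual sensitivity preprocessing for data privacy," arXiv:1804.08645.

[14] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268.

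[15] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman, "Node differential privacy via node-stable graph projections," arXiv:2611.33672.

[16] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[17] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[21] P. Jain and A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," *ICML*, 2014.

# Supplementary Material

We use the following standard facts [18], [19].

- **(G1)** (Sudakov–Fernique) If centered continuous Gaussian processes on a compact set satisfy $\mathbb E(X_b-X_{b'})^2\le\mathbb E(Y_b-Y_{b'})^2$ for all $b,b'$, then $\mathbb E\sup X_b\le\mathbb E\sup Y_b$.
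- **(G2)** If $f$ is $\Lambda$-Lipschitz, then $\mathbb E[Zf(Z)]=\mathbb E\nabla f(Z)$, and $P(f(Z)>\mathbb Ef(Z)+\Lambda t)\le e^{-t^2/2}$ for $t\ge0$.
- **(G3)** If $f$ is bounded and measurable, then $\|\mathbb E[Zf(Z)]\|\le\kappa\sup|f|$. This follows by taking the inner product with a unit vector.

## VI. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We have $\theta=\Psi(b)$ exactly when $b\in\partial F_w(\theta)+N_\Theta(\theta)$. This operator is $\gamma$-strongly monotone, so $\Psi$ is $\gamma^{-1}$-Lipschitz. For $\theta=\Psi(b)$, strong convexity gives
$$F_w(\hat\theta_w)\ge F_w(\theta)+b^\top(\hat\theta_w-\theta)+\tfrac\gamma2\|\hat\theta_w-\theta\|^2\ge F_w(\theta)-\frac{\|b\|^2}{2\gamma}.$$
This proves (a).

At $\theta=\hat\theta_{w'}$, there are $s_i\in\partial\ell(y_ix_i^\top\theta)\subseteq[-1,1]$ with
$$0\in\sum_iw_i's_iy_ix_i+\gamma\,\partial R(\theta)+N_\Theta(\theta).$$
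Then $b=\sum_i(w_i-w_i')s_iy_ix_i$ lies in $\partial F_w(\theta)+N_\Theta(\theta)$ and in $\|w-w'\|_1K$. This proves (b). ∎

*Proof of Lemma 5.* After multiplication by $C_B$, each summand in $T_J$ has magnitude at most $W$. This gives the first claim. For the second, take $\sigma$ from (1). Checking $y=1$ and $y=-1$ separately shows that
$$\Big|\frac1{\pi(y\mid u)}-\frac1{\pi'(y\mid u)}\Big|=\frac{y\sigma(u)}{\pi(y\mid u)}-\frac{y\sigma(u)}{\pi'(y\mid u)}.$$
Use $B_i\le C_B$ and sum over $J$. ∎

## VII. Proof of Theorem 6

Part (ii) follows from (i) and Section II-C. Once $\bar\theta\in\Theta$, the second bound in (iii) follows from the first by strong convexity. It remains to prove (i), membership in $\Theta$, and the first bound in (iii).

### A. The estimator (2)

**Step 1: Sensitivity.** Suppose $D$ and $\tilde D$ differ in record $n$, and fix $z$. Put
$$\psi(I)=\min_{J\subseteq I}\{z^\top\vartheta_J+2a|I\setminus J|\},\qquad Q^-=\max_{I\subseteq[n-1]}\{\psi(I)-2a(n-1-|I|)\}.$$
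The number $Q^-$ depends only on the common records.

In $Q_D(z)=\max_I\{\psi(I)-2a|I^c|\}$, the maximum over sets not containing $n$ equals $Q^--2a$. If $n\in I$, restricting $J$ to subsets of $I\setminus\{n\}$ gives $\psi(I)\le\psi(I\setminus\{n\})+2a$. Hence the sets containing $n$ contribute at most $Q^-+2a$.

Thus $|Q_D(z)-Q^-|\le2a$, and the same holds for $\tilde D$. By (G3),
$$\|\bar\theta(D)-\bar\theta(\tilde D)\|\le4a\kappa=36\sqrt2\,\kappa\,W\sqrt{\log2n}/\gamma\le\Delta.$$

**Step 2: Representation as an average.** Let $(I(z),J(z))$ be an optimal pair in (2), with ties broken in a fixed order. The function $Q_D$ is a max-min of finitely many affine functions, so it is Lipschitz. Outside finitely many hyperplanes, two of these affine functions agree at $z$ only if they are identical. At such $z$ we have $\nabla Q_D(z)=\vartheta_{J(z)}$. By (G2),
$$\bar\theta=\mathbb E\,\vartheta_{J(Z)}\in\Theta. \tag{6}$$

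**Step 3: One random direction controls all subsets.** Fix $\pi\in\Pi$ and put $k=(2T(\pi)+W)/(3W)$. For every $J$, Lemma 5 gives
$$\begin{aligned}\|w^J-w^\pi\|_1&\le W|J^c|+T_J(\pi_J)+T_J(\pi)\\&\le W|J^c|+2T_J(\pi)+W\le3W(|J^c|+k).\end{aligned} \tag{7}$$
Let $\mathcal E$ be the set of $z$ such that
$$|z^\top(\vartheta_J-\hat\theta_\pi)|\le a(|J^c|+k)\quad\text{for all }J\subseteq[n]. \tag{8}$$
We claim that $P(Z\notin\mathcal E)\le1/(4n^3)$.

Take $\Psi$ and $K$ from Lemma 4 with $w=w^\pi$. Fix $j\in\{0,\dots,n\}$ and put $\lambda=3W(j+k)$. By (7) and Lemma 4(b), every $\vartheta_J$ with $|J^c|=j$ lies in $\Psi(\lambda K)$. For $b\in\lambda K$, consider
$$X_b=Z^\top(\Psi(b)-\Psi(0)),\qquad Y_b=Z^\top b/\gamma.$$
Since $\Psi$ is $\gamma^{-1}$-Lipschitz, (G1) gives
$$\mathbb E\sup_bX_b\le\frac\lambda\gamma\,\mathbb E\max_i|Z^\top x_i|\le\frac\lambda\gamma\sqrt{2\log2n}.$$
Also, $\sup_bX_b$ is a $(\lambda/\gamma)$-Lipschitz function of $Z$. Apply (G2) with $t=2\sqrt{2\log 2n}$. The supremum then exceeds
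$$3(\lambda/\gamma)\sqrt{2\log2n}=a(j+k)$$
with probability at most $(2n)^{-4}$. A union bound over $j$ and over $\pm Z$ gives
$$P(Z\notin\mathcal E)\le2(n+1)(2n)^{-4}\le1/(4n^3).$$

**Step 4: The selected subset omits few records.** Fix $z\in\mathcal E$. Put $f_J=z^\top(\vartheta_J-\hat\theta_\pi)$ and $v=Q_D(z)-z^\top\hat\theta_\pi$. Choosing $I=[n]$ in (2) and using (8) gives $v\ge-ak$.

Now let $(I,J)$ be the optimal pair, and put $m=|I^c|$ and $j=|J^c|$. Then $v=f_J+2aj-4am$. Since $I$ itself is a candidate in the inner minimum,
$$v\le f_I-2am\le ak-am.$$
Together with $v\ge-ak$, this gives $m\le2k$. By (8) we also have $v\ge aj-ak-4am$. Therefore $j\le3m+2k\le8k$, and (7) yields
$$\|w^{J(z)}-w^\pi\|_1\le27Wk=18T(\pi)+9W.$$

**Step 5: Accuracy.** For $z\notin\mathcal E$, the same distance is at most $nW$. By (6), Jensen's inequality, and Lemma 4,
$$F_\pi(\bar\theta)-F_\pi(\hat\theta_\pi)\le\frac{\mathbb E\|w^{J(Z)}-w^\pi\|_1^2}{2\gamma}\le\frac{(18T(\pi)+9W)^2+W^2/(4n)}{2\gamma}\le\frac{r(\pi)^2}{2\gamma}.\qquad∎$$

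### B. The estimator (3)

Each $\phi_i$ is bounded by 1 in absolute value and is $L$-Lipschitz in $\theta$. The function $\Phi_D$ depends on $z$ only through finitely many signs, so it is bounded and measurable in $z$.

Rotational invariance gives $\|x\|\,\mathbb E[Z\operatorname{sign}(Z^\top x)]=\kappa x$. Hence
$$g_\pi(\theta):=\kappa^{-1}\mathbb E\Big[Z\sum_iw_i^\pi\phi_i(Z,\theta)\Big]=\nabla_\theta\sum_iw_i^\pi\ell(y_ix_i^\top\theta).$$
As the gradient of a convex function, $g_\pi$ is monotone.

**Step 1: Comparison with $g_\pi$.** Fix $\pi\in\Pi$. Then $G_D(\theta)-g_\pi(\theta)=\kappa^{-1}\mathbb E[Z\,e(Z,\theta)]$, where
$$e(z,\theta)=\sup_{\pi'\in\Pi}\Big\{\sum_i(w_i^{\pi'}-w_i^\pi)\phi_i(z,\theta)-2T(\pi')\Big\}.$$
By Lemma 5, the term indexed by $\pi'$ is at most $T(\pi)-T(\pi')$. The term indexed by $\pi$ equals $-2T(\pi)$. It follows that $|e|\le2T(\pi)$.

It also follows that, for all $(z,\theta)$, the supremum can be restricted to those $\pi'$ with $T(\pi')\le3T(\pi)$. For these, $\|w^{\pi'}-w^\pi\|_1\le4T(\pi)$. So $e$ is $4LT(\pi)$-Lipschitz in $\theta$. By (G3),
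$$\sup_\theta\|G_D(\theta)-g_\pi(\theta)\|\le2T(\pi),\qquad G_D-g_\pi\text{ is }4LT(\pi)\text{-Lipschitz}. \tag{9}$$

**Step 2: Monotonicity on every dataset.** By (9) and monotonicity of $g_\pi$,
$$(G_D(\theta)-G_D(\theta'))^\top(\theta-\theta')\ge-4LT(\pi)\|\theta-\theta'\|^2.$$
This holds for every $\pi$, so it holds with $\inf_\pi T(\pi)$ in place of $T(\pi)$. Thus $\Gamma_D$ is continuous and monotone. The operator in (3) is therefore $\gamma$-strongly monotone and has at most one zero.

Its zeros are the fixed points of the continuous map
$$\theta\mapsto\arg\min_{\theta'\in\Theta}\{\Gamma_D(\theta)^\top\theta'+\gamma R(\theta')\}.$$
Since $\Theta$ is compact and convex, Brouwer's theorem supplies one in $\Theta$.

**Step 3: Sensitivity.** For every $\pi$, replacing one record changes each of $\sum_iw_i^\pi\phi_i$ and $T(\pi)$ by at most $2W$. So $\Phi_D$ changes by at most $6W$, and $\inf_\pi T(\pi)$ changes by at most $2W$. By (G3),
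$$\sup_{\theta\in\Theta}\|\Gamma_D(\theta)-\Gamma_{\tilde D}(\theta)\|\le6W+8LMW.$$
At $\tilde\theta=\bar\theta(\tilde D)$, the operator in (3) for $D$ contains the vector $\Gamma_D(\tilde\theta)-\Gamma_{\tilde D}(\tilde\theta)$. At $\bar\theta(D)$ it contains $0$. Strong monotonicity gives $\gamma\|\bar\theta(D)-\tilde\theta\|\le(6+8LM)W$.

**Step 4: Accuracy.** Take $\Psi$ from Lemma 4 with $w=w^\pi$. Equation (3) says that $\bar\theta=\Psi(b)$ for $b=g_\pi(\bar\theta)-\Gamma_D(\bar\theta)$. By (9),
$$\|b\|\le2T(\pi)+4LM\,T(\pi)=r(\pi).$$
Lemma 4(a) completes the proof. ∎

## VIII. Proofs of Proposition 7 and Theorem 9

*Proof of Proposition 7.* The variables $\xi_i=C_By_i/\pi(y_i\mid u_i)$ are independent and lie in $[-W,W]$. Since $\pi(1\mid u)\pi(-1\mid u)\ge\eta/2$,
$$|\mathbb E\xi_i|=\frac{C_B|\pi_0(1\mid u_i)-\pi(1\mid u_i)|}{\pi(1\mid u_i)\,\pi(-1\mid u_i)}\le2W|\pi_0(1\mid u_i)-\pi(1\mid u_i)|.$$
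We have $T(\pi)\le X+\sum_i|\mathbb E\xi_i|$, where $X=\max_\sigma|\sum_i\sigma(u_i)(\xi_i-\mathbb E\xi_i)|$.

For independent uniform signs $\varepsilon_i$, the chaining bound for VC classes states that $\mathbb E\max_\sigma|\sum_i\varepsilon_i\sigma(u_i)|$ is at most an absolute constant times $\sqrt{nV}$ [18, Section 8.3]. Symmetrization and contraction then give $\mathbb EX\le cW\sqrt{nV}$.

Changing one label changes $X$ by at most $2W$. The bounded differences inequality gives $P(X>\mathbb EX+t)\le e^{-t^2/(2nW^2)}$, which proves the first claim. For $\pi=\pi_0$ all the means vanish, and integrating the tail proves the second. ∎

*Proof of Theorem 9.* Write $w_i=w_i^{\pi_0}$ and $\hat{\mathcal L}(\theta)=n^{-1}\sum_iw_i\ell(y_ix_i^\top\theta)$. Theorem 6(iii) and $R\ge0$ give
$$\mathbb E\hat{\mathcal L}(\bar\theta)\le\mathcal L(\theta_0)+\frac{\gamma\|\theta_0\|^2}{2n}+\frac{\mathbb E\,r(\pi_0)^2}{2n\gamma}.$$

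Next we use the stability argument of [20]. Let $\bar\theta^{(i)}$ be the estimate after record $i$ is replaced by an independent copy. It has the same law as $\bar\theta$, is independent of record $i$, and lies within $\Delta$ of $\bar\theta$. Therefore
$$\mathbb E\mathcal L(\bar\theta)=\frac1n\sum_i\mathbb E\big[w_i\ell(y_ix_i^\top\bar\theta^{(i)})\big]\le\mathbb E\hat{\mathcal L}(\bar\theta)+W\Delta.$$

Finally, as in [21], only the projection of the noise on $x$ matters. The norm $\|\nu\|$ is Gamma distributed with shape $p$ and scale $\Delta/\epsilon$, so $\nu$ has mean zero and covariance $s^2I_p$. The Gaussian noise has the same property with its own $s$. Hence $x^\top\nu$ has mean zero and variance at most $s^2$. Adding $\nu$ raises the expected risk by at most $Ws$. If $\ell'$ is $L$-Lipschitz, a second-order bound gives $WLs^2/2$ instead. ∎

## IX. Proofs of Propositions 10 and 11 and Theorem 12

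*Proof of Proposition 10.* Take $\eta n$ records with $y_i=1$ and $B_i=1$. Give the others $y_i=-1$ and $B_i=0$. Then $T(\pi)=0$. Give all treated records the same unit feature vector $x$ in one dataset, and $-x$ in another.

By (4), the two values of $\hat\theta_\pi$ are $2n/\gamma$ apart. The estimator thus moves by at least $2(n-r)/\gamma$ over $\eta n=n/W$ replacements. One replacement must move it by at least $2(1-r/n)W/\gamma$. ∎

*Proof of Proposition 11.* Put $\alpha=1/(4m)$. The two datasets share the following records.

| Count | $x$ | $y$ | $B$ |
|---|---|---|---|
| $3m$ | $(1/2,\alpha)$ | $1$ | $1$ |
| $m$ | $(1/2,\alpha)$ | $-1$ | $1/2$ |
| $m$ | $(1/2,-\alpha)$ | $1$ | $1/2$ |
| $3m$ | $(1/2,-\alpha)$ | $-1$ | $1/2$ |

The last record has $y=-1$ and $B=1/2$. Its feature vector is $(0,0)$ in $D$ and $(0,1)$ in $\tilde D$. Both log-likelihoods are strictly concave.

On $D$, the score vanishes at $\beta=(0,\alpha^{-1}\log3)$. The fitted treatment probabilities are $3/4$ at $(1/2,\alpha)$ and $1/4$ at $(1/2,-\alpha)$. On $\tilde D$, the score at $\beta=0$ is $\frac12\sum_iy_ix_i=\frac12(0,4m\alpha-1)=0$, so all fitted probabilities equal $1/2$.

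All weights therefore lie in $(0,4]$. By (4), the first coordinate of the estimate is $m/\gamma$ on $D$ and $3m/(2\gamma)$ on $\tilde D$. The difference is $m/(2\gamma)=(n-1)W/(64\gamma)$. ∎

*Proof of Theorem 12.* We average over a Gaussian prior and integrate by parts, as in fingerprinting arguments for DP.

**Step 1: The design.** Put $\mu=2\sqrt{(\log n)/q}$. Choose unit vectors with $|u_i^\top u_j|\le\mu$ for all $i\ne j$. These exist because, for independent uniform vectors in $\{\pm q^{-1/2}\}^q$, Hoeffding's inequality bounds the failure probability by $\binom n2\cdot2/n^2<1$.

Draw $\beta\sim\mathcal N(0,I_q)$ and put $t_i=\beta^\top u_i$, which is standard normal. Then draw the labels from $\pi_\beta$. Let $\omega_i^+$ be $\omega_i$ evaluated with $y_i$ set to 1, and put $m_i(\beta)=\mathbb E[\omega_i^+\mid\beta]$. This is a multilinear polynomial in $(g(t_j))_{j\ne i}$.

**Step 2: Accuracy forces a correlation.** Let $\varphi(t)=e^{-t^2/2}$ and
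$$\chi(t)=t\varphi(t)-\varphi'(t)=2te^{-t^2/2}.$$
Write $\chi_\pm$ for its positive and negative parts. Since $|\chi|<5/4$, the benefits
$$B_i^\pm=\mathbf 1\{y_i=1\}\,\frac{\chi_\pm(t_i)}{5g(t_i)}$$
lie in $[0,1]$. For these benefits,
$$\gamma\,\mathbb E[\hat\theta^\omega-\hat\theta_{\pi_\beta}\mid\beta]=\frac15\sum_i\chi_\pm(t_i)\Big(m_i(\beta)-\frac1{g(t_i)}\Big).$$
Apply (5) to both choices, subtract, and average over $\beta$. This gives
$$\Big|\sum_i\mathbb E[\chi(t_i)m_i]-n\,\mathbb E[\chi(t_1)/g(t_1)]\Big|\le n/10.$$

The function $\chi$ is odd. The difference $1/g(-t)-1/g(t)$ is nonnegative for $t>0$ and equals $8/3$ for $t\ge\log3$. The standard normal density exceeds $0.398\,e^{-t^2/2}$. Therefore
$$-\mathbb E[\chi(t_1)/g(t_1)]\ge\frac83\cdot0.398\int_{\log3}^\infty2te^{-t^2}\,dt>0.3,$$
and so
$$\Big|\sum_i\mathbb E[\chi(t_i)m_i]\Big|\ge n/5. \tag{10}$$

**Step 3: The correlation forces instability.** Let $\partial_j$ denote the value at $y_j=1$ minus the value at $y_j=-1$. Apply (G2) in $\mathbb R^q$ to the Lipschitz function $\varphi(t_i)m_i(\beta)$, and take the inner product with $u_i$. This gives
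$$\mathbb E[\chi(t_i)m_i]=\sum_{j\ne i}u_i^\top u_j\;\mathbb E\big[\varphi(t_i)\,g'(t_j)\,\partial_j\omega_i^+\big].$$
Here $0\le\varphi\le1$ and, almost surely, $0\le g'(t_j)\le1/4\le g(t_i)$. Given $\beta$, the label $y_i$ is independent of $\partial_j\omega_i^+$. Hence (10) implies
$$\frac n5\le\mu\sum_j\mathbb E\sum_{i\ne j}\mathbf 1\{y_i=1\}\,|\partial_j\omega_i|.$$
So for some $j$ and some label vector,
$$\sum_{i\ne j:\,y_i=1}|\partial_j\omega_i|\ge\frac1{5\mu}=\frac1{10}\sqrt{\frac q{\log n}}.$$
This proves the first claim.

The differences $\partial_j\omega_i$ of one sign carry at least half of this sum. Set $B_i=1$ on those indices and $B_i=0$ elsewhere. The scheme is outcome-free, so this choice does not affect $\omega$. By (4), flipping $y_j$ changes $\hat\theta^\omega$ by at least $\frac1{20\gamma}\sqrt{q/\log n}$. Since $W=4$, this is the second claim. ∎
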